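# The Bessel Formula for LSSLs Extends to the HiPPO Matrices with a Sharp Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear State Space Layers (LSSLs) built on the HiPPO matrix are a standard tool for long sequences. Takabatake and Yaguchi replaced this matrix by an integral operator and solved the resulting layer in terms of the Bessel function $J_0$. In this paper, we extend their formula to HiPPO operators over an arbitrary measure, a class that contains both their operator and the matrix itself. The extended formula is their expression plus a remainder, and we determine the norm of this remainder up to absolute constants for every operator in the class. For the $N\times N$ HiPPO matrix, the least size of their layer that gives accuracy $\varepsilon$ is $N^2+\Theta\big(N^{4/3}\log^{2/3}(1/\varepsilon)+N\log(1/\varepsilon)\big)$. At their size $N^2+N$, the worst-case relative error tends to a constant between $0.165$ and $0.176$.

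## 1 Introduction

Sequence models must retain information over long time spans at moderate cost. The Linear State Space Layer (LSSL) [14] and its successor S4 [13] do so with a linear differential equation whose coefficients are the HiPPO matrices [12]. The basis kernels of this equation are Legendre polynomials in $e^{-t}$ [15]. Later work has studied the time discretization of HiPPO [19] and other memory mechanisms based on it [11, 17]. Takabatake and Yaguchi [20] viewed the HiPPO matrix as a quadrature of an integral operator, and expressed the LSSL of that operator as an integral of Bessel functions. However, the quadrature has step size one, and their theorem neither covers the matrix nor bounds the difference between the two layers. We know of no later work that does.

In this paper, we prove one Bessel formula for the operator, the matrix, and all mixtures of the two (Theorem 1). Our main result (Theorem 2) gives matching upper and lower bounds for the part of this formula that lies outside the expression of [20]. This part can be made to vanish exactly when the measure has no atoms, which is the case treated there. We also handle general stable state matrices (Theorem 3) and obtain exact asymptotics for the HiPPO matrices (Theorem 4).

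Several of our tools are classical. The operators are triangular models in the sense of Livšic [5], and their relation to model spaces is known [1]. The Bessel transform that links a generator to its inverse appears in [7, 22]. The contour integral that describes our remainder also occurs in last-passage percolation, where Airy limits [4, 16, 21] and exponential tail bounds [9] are known. Powers of a Blaschke factor have similar asymptotics [3]. The shape of our estimate is that of Bahadur and Ranga Rao [2]. Our contribution is the identification of the error of the Bessel formula, its two-sided estimate with constants independent of the operator, and the consequences for HiPPO.

## 2 Background

**LSSL: Linear State Space Layer**

**Definition 1.** Let $A$ be a bounded operator on a Hilbert space, $B$ a vector, and $C$ a bounded linear functional. The associated LSSL sends a locally integrable input $v$ to $y=Ch$, where $h'=Ah+Bv$ and $h(0)=0$. Thus
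$$y(t)=\int_0^tK(t-\tau)v(\tau)\,d\tau,\qquad K(t)=Ce^{tA}B. \tag{1}$$

**HiPPO: High-order Polynomial Projection Operators**

**Definition 2** ([12]). The HiPPO matrices have, for $0\le i,j<N$, the entries
$$A^{\rm hippo}_{ij}=-\begin{cases}\sqrt{(2i+1)(2j+1)}&(i>j)\\ i+1&(i=j)\\0&(i<j)\end{cases},\qquad B^{\rm hippo}_i=\sqrt{2i+1}. \tag{2}$$

**The Bessel formula.** Let $\chi,c\in L^2(0,N)$. Take $[Af](x)=-\chi(x)\int_0^x\overline\chi f\,d\xi-\omega f(x)$, $B=\chi$ and $Cf=\int cf\,dx$. Theorem 2 of [20] states that, for Lipschitz $v$,
$$y(t)=\int_0^t\!\int_0^Nc(x)\chi(x)J_0\Big(2\sqrt{(t-\tau)\textstyle\int_0^x|\chi|^2}\Big)e^{-\omega(t-\tau)}v(\tau)\,dx\,d\tau. \tag{3}$$

**Definition 3.** We call (3) a *Bessel layer* of *size* $M=\|\chi\|^2$ and damping $\omega$.

The layer that [20] associates with (2) has $\chi(x)=\sqrt{2x+1}$ and $\omega=1/2$, so its size is $N^2+N$. It receives the original input $u$ through the filter
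$$v(t)=u(t)-\tfrac12\int_0^te^{-(t-\tau)}u(\tau)\,d\tau. \tag{4}$$

## 3 HiPPO over a Measure

Let $\mu$ be a $\sigma$-finite Borel measure on $[0,\infty)$, let $\chi\in L^2(\mu)$, and let $\omega\in\mathbb C$. Put
$$\nu=|\chi|^2\mu,\qquad M_0=\|\chi\|^2,\qquad \lambda(x)=\tfrac12\nu(\{x\}).$$
Let $\kappa(x)$ be the mass of $[0,x]$ under the atomless part of $\nu$. We list the values of $\lambda$ at the atoms of $\nu$ as $\lambda_1\ge\lambda_2\ge\cdots>0$. This list may be empty, finite or infinite.

**Definition 4.** The *HiPPO over $\mu$* is the pair $A=-\mathcal W-\omega$, $B=\chi$ on $L^2(\mu)$, where
$$[\mathcal Wf](x)=\chi(x)\int_{[0,x)}\overline\chi f\,d\mu+\lambda(x)f(x). \tag{5}$$
Its readouts are $Cf=\int cf\,d\mu$ with $c\in L^2(\mu)$.

This definition contains both models of Section 2. The proofs of all statements are collected in Appendix A.

**Proposition 1.** *Lebesgue measure on $[0,N]$ gives the operator of [20]. Counting measure on $\{0,\dots,N-1\}$, with $\chi(x)=\sqrt{2x+1}$ and $\omega=1/2$, gives exactly the matrices (2). In all cases $\mathcal W$ is bounded and*
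$$\mathcal W+\mathcal W^*=\langle\,\cdot\,,\chi\rangle\chi. \tag{6}$$

## 4 The explicit representation of LSSL with HiPPO over a measure

We first give the exact formula. We then estimate its distance from (3), and finally turn to general matrices.

### 4.1 An exact representation

A hat denotes the Laplace transform.

**Theorem 1.** *For each $c\in L^2(\mu)$ there is a unique $\gamma_c\in L^1\cap L^2(0,\infty)$ such that, for $\operatorname{Re}q>0$,*
$$\hat\gamma_c(q)=\int\frac{c(x)\chi(x)e^{-q\kappa(x)}}{1+q\lambda(x)}\prod_{\xi<x}\frac{1-q\lambda(\xi)}{1+q\lambda(\xi)}\,d\mu(x). \tag{7}$$
*It satisfies $\|\gamma_c\|_2\le\|c\|$. For every locally integrable $v$, the output of the LSSL is*
$$y(t)=\int_0^t\!\int_0^\infty\gamma_c(m)J_0\big(2\sqrt{(t-\tau)m}\big)e^{-\omega(t-\tau)}v(\tau)\,dm\,d\tau. \tag{8}$$
*For the HiPPO matrices,*
$$\gamma_c(m)=\sum_{n=0}^{N-1}c_n\sqrt{2n+1}\sum_{k=0}^n(-1)^{n-k}\binom nk\binom{n+k}k\frac{e^{-m/(k+1/2)}}{k+1/2}. \tag{9}$$

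If $\nu$ has no atoms, (7) says that $\gamma_c\,dm$ is the image of $c\chi\,d\mu$ under $\kappa$. For Lebesgue measure, (8) is therefore (3).

### 4.2 The remainder

We measure inputs by
$$\|v\|_t^2=\int_0^te^{-2\operatorname{Re}\omega\,(t-\tau)}|v(\tau)|^2d\tau.$$
For $\omega=1/2$, the weight is the memory measure of HiPPO [15]. Define
$$E(M)=\sup_{\|c\|\le1}\ \inf_{\tilde y}\ \sup_{t>0,\ \|v\|_t\le1}|y(t)-\tilde y(t)|, \tag{10}$$
where $\tilde y$ ranges over the Bessel layers of size $M$ and damping $\omega$.

When $\nu$ has atoms, put
$$\psi(z)=\sum_j\Big(\log\frac{1+\lambda_jz}{1-\lambda_jz}-2\lambda_jz\Big),\qquad \psi'(z)=\sum_j\frac{2\lambda_j^3z^2}{1-\lambda_j^2z^2}. \tag{11}$$
For $M\ge M_0$, define $r\in[0,1/\lambda_1)$, $I$ and $V$ by
$$\psi'(r)=M-M_0,\qquad I=r\psi'(r)-\psi(r),\qquad V=r^2\psi''(r). \tag{12}$$

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for all $\mu,\chi,\omega$.*

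*(a) The infimum in (10) is attained by restricting the integral in (8) to $m\le M$. Consequently $E(M)=\sup_{\|c\|\le1}\|\gamma_c\|_{L^2(M,\infty)}$.*

*(b) If $\nu$ has no atoms, then $E(M)=1$ for $M<M_0$ and $E(M)=0$ for $M\ge M_0$.*

*(c) If $\nu$ has atoms, then $c_0\le E(M)\le1$ for $M\le M_0$, and*
$$c_0\,\frac{e^{-I}}{\sqrt{1+V}}\ \le\ E(M)\ \le\ 2\,\frac{e^{-I}}{\sqrt{1+V}}\qquad(M\ge M_0). \tag{13}$$

*(d) Along any sequence of operators and sizes with $V\to\infty$ and $(1/\lambda_1-r)^2\psi''(r)\to\infty$, we have $E(M)\sim e^{-I}/\sqrt{8\pi V}$.*

The size needed beyond $M_0$ is therefore governed by just two numbers, $\lambda_1$ and
$$\sigma=\Big(2\sum_j\lambda_j^3\Big)^{1/3}.$$
Below, $\asymp$ means equality up to absolute constant factors.

**Corollary 1.** *There is an absolute constant $\varepsilon_0>0$ such that, if $\nu$ has atoms and $0<\varepsilon\le\varepsilon_0$,*
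$$\inf\{M:E(M)\le\varepsilon\}-M_0\ \asymp\ \sigma\log^{2/3}(1/\varepsilon)+\lambda_1\log(1/\varepsilon). \tag{14}$$

**Remark 1.** Suppose that $\nu$ consists of finitely many atoms of distinct masses. Then $\gamma_c$ ranges over all linear combinations of the functions $e^{-m/\lambda_j}$. Thus (13) determines, up to absolute constants, the best constant in the $L^2$ infinite-finite range inequality for any given real exponents. Erdélyi [10, Theorem 3.1] proved a one-sided inequality of this type that allows complex exponents and depends only on their number.

### 4.3 General state matrices

Training changes the state matrix and can make its eigenvalues complex. The formula still holds, and the required size is still determined up to a constant factor at each fixed accuracy.

**Theorem 3.** *Let $(A,B)$ be a controllable pair on $\mathbb C^N$. Suppose that $A_0=A+\omega$ has eigenvalues $-\lambda_1,\dots,-\lambda_N$ with $\operatorname{Re}\lambda_j>0$. Then (8) holds with $\gamma_C(m)=-CA_0^{-1}e^{mA_0^{-1}}B$. Define $E(M)$ by (10), with the readout norm $\|C\|^2=\int_0^\infty|Ce^{tA_0}B|^2dt$. Then*
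$$1-\sqrt{M/M_*}\le E(M)\le e^{(1-M/M_*)/2},\qquad M_*=\max_{\xi\in\mathbb R}\sum_j\frac{2\operatorname{Re}\lambda_j}{|1+i\xi\lambda_j|^2}. \tag{15}$$

The expression for $\gamma_C$ is the finite-dimensional form of the inverse-generator relation [7, 22].

## 5 Comparison with the HiPPO matrices

In [20], the Bessel layer and the matrix layer were compared by training both on a classification task. Here we compare them analytically.

### 5.1 Setting

Write $E_N(M)$ for the error (10) of the matrices (2). In this case the $\lambda_j$ are $\frac12,\frac32,\dots,N-\frac12$, and
$$M_0=N^2,\qquad\sigma^3=\tfrac14N^2(2N^2-1).$$
Let $\mathsf A_s$ be the operator on $L^2(0,\infty)$ with kernel $\operatorname{Ai}(s+x+y)$, and put $\mathcal A(s)=\|\mathsf A_s\|$.

We also consider a finite horizon, large readouts and quadratures of (3). Let $K_c(t)=c^\top e^{tA^{\rm hippo}}B^{\rm hippo}$. For a complex measure $\alpha$, let $K_\alpha(t)=e^{-t/2}\int J_0(2\sqrt{mt})\,d\alpha(m)$. For fixed $T>0$ and $p\ge2$, put
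$$E_N^{T,p}(M)=\sup_{\|c\|\le1}\ \inf_\alpha\|K_c-K_\alpha\|_{L^2(0,T)},$$
where $\alpha$ is supported in $[0,M]$ and has total variation at most $N^p$.

### 5.2 Result

**Theorem 4.** *(a) For all $N\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$\inf\{M:E_N(M)\le\varepsilon\}-N^2\asymp N^{4/3}\log^{2/3}(1/\varepsilon)+N\log(1/\varepsilon).$$

*(b) If $M_N=N^2+(s+o(1))\,2^{-1/3}N^{4/3}$ with $s\in\mathbb R$, then $E_N(M_N)\to\mathcal A(s)$. The function $\mathcal A$ is nonincreasing, has limits $1$ at $-\infty$ and $0$ at $+\infty$, and satisfies $0.165<\mathcal A(0)<0.176$.*

*(c) Fix $\rho>1$, and let $\eta\in(0,1)$ solve $1-\eta^2=e^{-\rho\eta^2}$. Then*
$$E_N(\rho N^2)\sim\frac{1}{4\sqrt{\pi N\eta\,\big((1-\eta^2)^{-1}-\rho\big)}}\left(\frac{1+\eta}{1-\eta}\,e^{-2\rho\eta}\right)^N. \tag{16}$$

*(d) For $M_N$ as in (b), we also have $E_N^{T,p}(M_N)\to\mathcal A(s)$. If the filter (4) is placed in front of $K_\alpha$, the lower limit is still at least $\mathcal A(s)$.*

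The size $N^2+N$ corresponds to $s=0$. The layer of [20] thus lies inside the transition window, and its worst-case error tends to about 17%. Extending its interval $[0,N]$ by $xN^{1/3}$ changes the limit to $\mathcal A(2^{4/3}x)$. Extending it by any fixed proportion makes the error exponentially small.

**Remark 2.** Typical readouts behave better. Let $c$ be a standard Gaussian vector, so that $\mathbb E\|\gamma_c\|^2=N$. At size $N^2+N$, Lemmas 3 and 6 show that the expected squared error tends to $\|\mathsf A_0\|_{\rm HS}^2=1/(6\sqrt3\pi)$. The relative root-mean-square error is therefore of order $N^{-1/2}$.

**Remark 3.** Refining the quadrature does not remove the worst-case error. Fix $N$ and $\chi(x)=\sqrt{2x+1}$, and let $\mu$ be the midpoint rule with $n$ equal cells on $[0,N]$. Then $M_0=N^2+N$ and $\lambda_1/\sigma=O(n^{-1/3})$. Lemmas 3 and 6 give $E(N^2+N)\to\mathcal A(0)$ as $n\to\infty$.

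## 6 Conclusion

We extended the Bessel formula from the continuum HiPPO operator to HiPPO over any measure, and determined its truncation error up to absolute constants. For the HiPPO matrices, this gives a threshold at size $N^2$, a window of width $N^{4/3}$, and exact asymptotics beyond the window. The results concern continuous-time linear layers and make no claim about accuracy after training. For complex eigenvalues we have only the coarser bounds (15), and we leave an analogue of (13) open.

## A Proofs

Inner products are linear in the first argument. We use the following standard facts; see [18] for the special functions.

- The transform $[Ug](t)=\int_0^\infty g(m)J_0(2\sqrt{mt})\,dm$ is the Hankel transform of order zero in the variables $\sqrt{2m}$ and $\sqrt{2t}$. It is a unitary involution of $L^2(0,\infty)$. Moreover, $|J_0|\le1$ on $\mathbb R$, and $\int_0^\infty e^{-pt}J_0(2\sqrt{mt})\,dt=p^{-1}e^{-m/p}$ for $p>0$.
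- The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space $H^2$ of the right half-plane. For an inner function $\Theta$, the model space $\mathcal K_\Theta=H^2\ominus\Theta H^2$ has reproducing kernel $(1-\Theta(q)\overline{\Theta(p)})/(q+\bar p)$.
- Let $\Sigma_r$ consist of the two rays $r+e^{\pm i\pi/3}[0,\infty)$, oriented upward. Then $\operatorname{Ai}(x)=\frac1{2\pi i}\int_{\Sigma_0}e^{z^3/3-xz}dz$.

### A.1 The Proof of Proposition 1

*Proof.* The operator $\mathcal W$ has kernel $\chi(x)\overline{\chi(\xi)}\big(1_{\xi<x}+\frac12 1_{\xi=x}\big)$. This kernel is square integrable, and adding its adjoint gives (6). For Lebesgue measure, $\lambda=0$. For the counting measure, $\lambda(i)+\omega=i+1$, and the off-diagonal entries agree with (2). □

### A.2 The Proof of Theorem 1

For $\operatorname{Re}q>0$ and $0\le x\le\infty$, put
$$\Theta_x(q)=e^{-q\kappa(x)}\prod_{\xi<x}\frac{1-q\lambda(\xi)}{1+q\lambda(\xi)},\qquad\Theta=\Theta_\infty.$$
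Since $\sum\lambda_j<\infty$, these are inner functions. For finite $x$, put $G_q(x)=\chi(x)\Theta_x(q)/(1+q\lambda(x))$.

**Lemma 1.** *We have $G_q=(1+q\mathcal W)^{-1}\chi$ and $q\langle G_q,\chi\rangle=1-\Theta(q)$.*

*Proof.* We claim that
$$\Theta_x(q)=1-q\int_{[0,x)}\frac{\Theta_\xi(q)}{1+q\lambda(\xi)}\,d\nu(\xi). \tag{17}$$
Suppose first that there are finitely many atoms. Between atoms, the chain rule gives $d\Theta_x=-q\Theta_x\,d\kappa$. At an atom $\xi$, the jump is $-2q\lambda(\xi)\Theta_\xi/(1+q\lambda(\xi))$. This proves (17). In general, keep only the $n$ largest atoms and let $n\to\infty$. Dominated convergence applies because the integrands have modulus at most one.

By (17), $(1+q\mathcal W)G_q=\chi\Theta_x+\chi(1-\Theta_x)=\chi$. The operator $1+q\mathcal W$ is invertible, because $\mathcal W+\mathcal W^*\ge0$ and $\operatorname{Re}(1/q)>0$. The second assertion is (17) at $x=\infty$. □

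**Lemma 2.** *The map sending $c$ to the function $q\mapsto\int cG_q\,d\mu$ is a partial isometry from $L^2(\mu)$ onto $\mathcal K_\Theta$.*

*Proof.* By (6),
$$\langle\mathcal WG_q,G_p\rangle+\langle G_q,\mathcal WG_p\rangle=\langle G_q,\chi\rangle\langle\chi,G_p\rangle.$$
Multiply by $q\bar p$, substitute $q\mathcal WG_q=\chi-G_q$, and use Lemma 1. This gives
$$(q+\bar p)\langle G_q,G_p\rangle=1-\Theta(q)\overline{\Theta(p)}.$$
Hence the map sends $\overline{G_p}$ to the reproducing kernel of $\mathcal K_\Theta$ at $p$, and it preserves the inner products of these vectors. It is therefore unitary from their closed span onto $\mathcal K_\Theta$. It vanishes on the orthogonal complement. □

Thus (7) defines a unique $\gamma_c\in L^2(0,\infty)$, and $\|\gamma_c\|_2\le\|c\|$. Let $R_Mc=\gamma_c(M+\cdot)\in L^2(0,\infty)$.

**Lemma 3.** *Suppose that $\nu$ has atoms. For $D>-2\sum\lambda_j$, the integral*
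$$f(D)=\frac1{2\pi i}\int_{\Sigma_r}e^{\psi(z)-Dz}\,dz \tag{18}$$
*converges absolutely, is real, and does not depend on $r\in[0,1/\lambda_1)$. Let $H_D$ be the operator on $L^2(0,\infty)$ with kernel $f(D+x+y)$. Then $R_MR_M^*=H_DH_D^*$ for $M=M_0+D$.*

*Proof.* Let $S$ be the unitary Fourier multiplier on $L^2(\mathbb R)$ with symbol $\Theta(i\xi)$. Let $P_+$, $P_-$ and $P_M$ be the projections onto functions supported in $(0,\infty)$, $(-\infty,0)$ and $(M,\infty)$. The projection onto $\mathcal K_\Theta$ corresponds to $P_+-SP_+S^*$. By Lemma 2, up to translation by $M$,
$$R_MR_M^*=P_M(1-SP_+S^*)P_M=(P_MSP_-)(P_MSP_-)^*.$$
It remains to show that the convolution kernel $\vartheta$ of $S$ equals $f(m-M_0)$ for $m>\kappa(\infty)=M_0-2\sum\lambda_j$.

Let $\Omega$ be the closed region between $i\mathbb R$ and $\Sigma_r$. On $\Omega$ we have $|1-\lambda_jz|\ge\ell:=\frac{\sqrt3}2(1-\lambda_1r)$, and hence
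$$\Big|\frac{1+\lambda_jz}{1-\lambda_jz}\Big|\le\min\big\{1+2/\ell,\ e^{2\lambda_j\operatorname{Re}z/\ell^2}\big\}.$$
Use the first bound for finitely many factors and the second for the rest. For every $\epsilon>0$, the function $\Theta(-z)=e^{\psi(z)+M_0z}$ is then $O(e^{(\kappa(\infty)+\epsilon)\operatorname{Re}z})$ on $\Omega$. This proves absolute convergence, locally uniformly in $D$.

For $\varphi\in C_c^\infty(\kappa(\infty),\infty)$, Fourier inversion gives
$$\vartheta(\varphi)=\frac1{2\pi i}\int_{i\mathbb R}\Theta(-z)\hat\varphi(z)\,dz.$$
The integrand is $O(|z|^{-2})$ on $\Omega$, so we may move the contour to $\Sigma_r$. Fubini's theorem yields $\vartheta(\varphi)=\int f(m-M_0)\varphi(m)\,dm$. This also proves independence of $r$. Finally, $f$ is real by conjugation symmetry. □

*Proof of Theorem 1.* If $\nu$ has no atoms, then $\Theta(q)=e^{-M_0q}$, and $\mathcal K_\Theta$ corresponds to $L^2(0,M_0)$. Otherwise, (18) with a fixed $r>0$ shows that $f(D)$ decays exponentially, and so does $\|R_M\|$. In both cases $\gamma_c\in L^1$.

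The kernel of the layer is $e^{-\omega t}k_c(t)$, where $k_c(t)=\int c\,e^{-t\mathcal W}\chi\,d\mu$. By (6), $e^{-t\mathcal W}$ is a contraction, so $|k_c|\le\|c\|\|\chi\|$. For $p>0$, Lemma 1 gives
$$\hat k_c(p)=\int c\,(p+\mathcal W)^{-1}\chi\,d\mu=p^{-1}\hat\gamma_c(1/p)=\widehat{U\gamma_c}(p).$$
Both $k_c$ and $U\gamma_c$ are bounded and continuous, so they coincide. This proves (8).

For the HiPPO matrices, partial fractions give
$$\frac{G_q(n)}{\sqrt{2n+1}}=\sum_{k=0}^n\frac{\beta_{nk}}{1+(k+\frac12)q},\qquad\beta_{nk}=\frac{\prod_{0\le j<n}(k+j+1)}{\prod_{0\le j\le n,\,j\ne k}(k-j)}=(-1)^{n-k}\binom nk\binom{n+k}k.$$
Inverting the Laplace transform gives (9). □

### A.3 The Proof of Theorem 2

In the next two lemmas, $\nu$ has atoms, $D=M-M_0>0$, and $r$ is given by (12). Put
$$a_j=1/\lambda_j,\qquad d=a_1-r,\qquad b_j=\frac{4a_jr}{(a_j^2-r^2)^2},\qquad b=\sum_jb_j=\psi''(r).$$
Let $\Psi(w)=\psi(r+w)-\psi(r)-\psi'(r)w$, and let $\Psi_j$ be the contribution of the $j$-th atom to $\Psi$. For $u\ge0$, (18) becomes
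$$f(D+u)=\frac{e^{-I-ru}}{2\pi i}\int_{\Sigma_0}e^{\Psi(w)-uw}\,dw. \tag{19}$$
Differentiation gives
$$\Psi_j'(w)=\frac{2a_j}{a_j^2-r^2}\cdot\frac{(r+w)^2-r^2}{a_j^2-(r+w)^2}=b_jw\,\frac{1+\frac w{2r}}{\big(1+\frac w{a_j+r}\big)\big(1-\frac w{a_j-r}\big)}. \tag{20}$$

Let $\operatorname{Re}w\ge0$ and $\operatorname{Im}w>0$. The first form in (20) is a Möbius function of $(r+w)^2$ that preserves the upper half-plane. Hence $\operatorname{Im}\Psi_j'(w)>0$. By the second form, an argument of $\Psi_j'(w)$ is
$$\arg w+\big[\arg(2r+w)-\arg(a_j+r+w)\big]+\big[-\arg(a_j-r-w)\big]. \tag{21}$$
The first bracket lies in $(0,\arg w)$ and the second in $(0,\pi-\arg w)$. Therefore
$$\arg w<\arg\Psi_j'(w)<\pi. \tag{22}$$

We also have $b\ge b_1=d^{-2}-(a_1+r)^{-2}\ge d^{-2}-r^{-2}$. Since $V=r^2b$, this gives
$$1/r\le\sqrt b\quad\text{and}\quad1/d\le2\sqrt b\qquad\text{if }V>1. \tag{23}$$

**Lemma 4.** *On $\Sigma_0$, each $\operatorname{Re}\Psi_j$ is nonpositive. If $V>1$, then*
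$$|e^{\Psi(w)}|\le e^{-x/4}(1+2x)^{1/8}\qquad(w\in\Sigma_0,\ x=|w|\sqrt b).$$

*Proof.* By symmetry, take $w=\tau e^{i\pi/3}$. By (22), the argument of $e^{i\pi/3}\Psi_j'(w)$ lies in $(2\pi/3,4\pi/3)$. In (20), we have $|1+\frac w{2r}|\ge|1+\frac w{a_j+r}|$ and $|1-\frac w{a_j-r}|\le1+\tau/d$. Hence
$$\frac{\partial}{\partial\tau}\operatorname{Re}\Psi_j\le-\tfrac12|\Psi_j'|\le-\frac{b_j\tau}{2(1+\tau/d)}.$$
Summing over $j$ and using (23), we get
$$\operatorname{Re}\Psi\le-\int_0^x\frac{u\,du}{2(1+2u)}=-\frac x4+\frac18\log(1+2x).\qquad\square$$

A lower bound requires control of cancellation in (19). We obtain it from a contour along which the integrand is positive.

**Lemma 5.** *If $V>1$, then $f(D)\ge e^{-I}/(4\pi e\sqrt b)$.*

*Proof.* Suppose first that there are $n<\infty$ atoms, and put $\beta=D+2\sum\lambda_j$. Then $e^{\Psi(w)}$ is $e^{-\beta w}$ times a rational function that is bounded at infinity and has its poles at the points $a_j-r\ge d$. By (19), $e^If(D)$ is minus the sum of the residues of $e^\Psi$.

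*The contour.* Fix $y>0$. By (22), $\operatorname{Re}\Psi'<0$ on the positive imaginary axis, so $\operatorname{Im}\Psi(iy)<0$. Again by (22), $\operatorname{Im}\Psi(x+iy)$ is strictly increasing in $x\ge0$. Its limit as $x\to\infty$ is $n\pi-\beta y$. Hence, for $0<y<y_*:=n\pi/\beta$, there is a unique $x(y)>0$ such that $\Psi$ is real at $w(y)=x(y)+iy$. The implicit function theorem shows that $x(y)$ is smooth. Since $\operatorname{Im}\Psi(x+iy_*)<0$ for every fixed $x$, we have $x(y)\to\infty$ as $y\uparrow y_*$.

*The contour near the origin.* Put $y_0=1/(4\sqrt b)$. By (23), $y_0\le\min\{r/4,d/2\}$. At $w=(1+i)y$ with $0<y\le y_0$, the first bracket in (21) is less than $\pi/4$ and the second is at most $\pi/4$. Thus $\operatorname{Im}\big((1+i)\Psi'(w)\big)>0$, and integration gives $\operatorname{Im}\Psi((1+i)y)>0$. It follows that $y_0<y_*$, and that $x(y)<y$ for $y\le y_0$.

On the triangle $0\le\operatorname{Re}w\le\operatorname{Im}w\le y_0$, (20) gives $|\Psi'(w)|\le\frac52b|w|$. Hence $|\Psi(w)|\le\frac54b|w|^2<1$ there.

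*The integral.* Take the arc $w(y)$ for $\epsilon\le y\le y_*-\epsilon$, its mirror image, and the two vertical segments that join their ends. For small $\epsilon$, this closed contour winds once clockwise around all the poles. The contribution of the left segment tends to zero because the segment shrinks to the origin. That of the right segment tends to zero because its length is bounded and its real part tends to infinity. Since $e^\Psi>0$ on the arc,
$$e^If(D)=\frac1\pi\int_0^{y_*}e^{\Psi(w(y))}\,dy\ge\frac{y_0}{\pi e}.$$

*Infinitely many atoms.* Keep $r$ fixed and apply the finite case to $\Psi_1+\dots+\Psi_n$. The hypothesis $r^2\sum_{j\le n}b_j>1$ holds for large $n$. By Lemma 4, the moduli of the integrands on $\Sigma_0$ are then integrable and decrease with $n$. Dominated convergence completes the proof. □

*Proof of Theorem 2.* (a) By Theorem 1, a Bessel layer of size $M$ has kernel $e^{-\omega t}Ug$ for some $g\in L^2(0,M)$. Conversely, given its weight $\tilde\chi$, every such $g$ arises from the readout $\tilde c(x)=g(\int_0^x|\tilde\chi|^2)\overline{\tilde\chi(x)}$, as observed in [20]. By the Cauchy–Schwarz inequality and its equality case, the inner supremum in (10) is
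$$\|U(\gamma_c-g)\|_2=\|\gamma_c-g\|_2.$$
This is smallest for $g=\gamma_c1_{(0,M)}$. In particular, $E(M)=\|R_M\|$ is nonincreasing and at most one.

(b) By Lemma 2, the unit ball of $L^2(\mu)$ is mapped onto that of $L^2(0,M_0)$. The claim follows from (a).

(c) By Lemma 3, $E(M)=\|H_D\|$. Since $\psi''(x)/x$ is increasing,
$$0\le I=\int_0^rx\psi''(x)\,dx\le V/3. \tag{24}$$

*Upper bound.* If $V\le1$, the right side of (13) is at least $\sqrt2e^{-1/3}>1$. Let $V>1$. Jensen's inequality gives $\int_0^\infty e^{-x/4}(1+2x)^{1/8}dx\le4\cdot9^{1/8}<2\pi$. By (19) and Lemma 4,
$$|f(D+u)|\le2b^{-1/2}e^{-I-ru}\qquad(u\ge0). \tag{25}$$
The kernel $e^{-r(x+y)}$ has Hilbert–Schmidt norm $1/(2r)$. Hence $E(M)\le e^{-I}/\sqrt V$, which implies the upper bound.

*Lower bound.* First let $V\ge64$. For $\tilde D\in[D,D+2/r]$, let $\tilde r,\tilde b,\tilde I$ be the corresponding quantities. Since $\psi''$ is increasing,
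$$0\le\tilde r-r\le\frac2{rb}\le\frac1{4\sqrt b}\le\min\{r/4,d/2\}.$$
The formula for $b_j$ now gives $\tilde b\le5b$. The derivative of $I$ with respect to $D$ is $r$, so $\tilde I\le I+2\tilde r/r\le I+3$. Lemma 5 yields
$$f(\tilde D)\ge c_1e^{-I}/\sqrt b,\qquad c_1=(4\sqrt5\,\pi e^4)^{-1}.$$
The quadratic form of $H_D$ at the unit vector $\sqrt r\,1_{(0,1/r)}$ therefore gives $E(M)\ge c_1e^{-I}/\sqrt V$.

The quantity $V$ increases continuously from $0$ to $\infty$ with $M$. Let $M_1$ be the size at which $V=64$. For every $M\le M_1$, monotonicity and (24) give
$$E(M)\ge E(M_1)\ge c_1e^{-64/3}/8=:c_0.$$
This proves all the lower bounds in (c).

(d) The hypotheses say that $r\sqrt b\to\infty$ and $d\sqrt b\to\infty$. By (20), $\Psi(\zeta/\sqrt b)\to\zeta^2/2$ for each $\zeta$. By (19), Lemma 4 and dominated convergence,
$$\sqrt b\,e^If(D+u/r)\to\frac{e^{-u}}{2\pi i}\int_{\Sigma_0}e^{\zeta^2/2}d\zeta=\frac{e^{-u}}{\sqrt{2\pi}}.$$
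By (25), the left side is bounded in modulus by $2e^{-u}$. After a unitary dilation, $\sqrt Ve^IH_D$ thus converges in Hilbert–Schmidt norm to the operator with kernel $e^{-x-y}/\sqrt{2\pi}$. The norm of this operator is $1/\sqrt{8\pi}$. □

### A.4 The Proof of Corollary 1

*Proof.* For $D\ge0$, put
$$r_1=\min\{\sqrt{D/\sigma^3},\,1/\lambda_1\},\qquad Q=r_1D=\min\{(D/\sigma)^{3/2},\,D/\lambda_1\}.$$
Since $D=\psi'(r)\ge\sigma^3r^2$, we have $r\le r_1$. Hence $I\le rD\le Q$.

On the other hand, $I=\max_{0\le x<1/\lambda_1}(Dx-\psi(x))$. By (11), $\psi(r_1/2)\le\frac49\sigma^3(r_1/2)^3\le Q/18$. Therefore $I\ge Q/2-Q/18=4Q/9$.

To bound $V$, put $u_j=\lambda_jr$ and $x_j=2u_j^3/(1-u_j^2)$. Then $\sum x_j=rD\le Q$ and $(1-u_j^2)^{-1}\le2+x_j$. Thus
$$1+V=1+\sum_j\frac{2x_j}{1-u_j^2}\le1+4Q+2Q^2\le2e^{2Q}.$$

Theorem 2 now gives
$$2^{-1/2}c_0e^{-2Q}\le E(M_0+D)\le2e^{-4Q/9},$$
while $E\ge c_0$ below $M_0$. For $\varepsilon$ below an absolute constant, the threshold in (14) therefore has $Q\asymp\log(1/\varepsilon)$. Finally, $D=\max\{\sigma Q^{2/3},\lambda_1Q\}$. □

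### A.5 The Proof of Theorem 3

The quantity $M_*$ is the maximum modulus on the boundary of the derivative of an inner function. Its role in model spaces is familiar from [8], and the decay argument below follows Datko [6].

*Proof.* The matrix $A_0^{-1}$ is stable, and $\hat\gamma_C(q)=C(1-qA_0)^{-1}B$. Comparing Laplace transforms as in Theorem 1 gives $Ce^{tA_0}B=U\gamma_C$. This proves (8) and $\|\gamma_C\|_2=\|C\|$. The proof of Theorem 2(a) applies unchanged.

By controllability, the functions $\hat\gamma_C$ are exactly the quotients $P(q)/\prod(1+\lambda_jq)$ with $\deg P<N$. They form $\mathcal K_\Theta$ for
$$\Theta(q)=\prod_j\frac{1-\overline{\lambda_j}q}{1+\lambda_jq},\qquad \Delta(\xi):=-\frac{\Theta'(i\xi)}{\Theta(i\xi)}=\sum_j\frac{2\operatorname{Re}\lambda_j}{|1+i\xi\lambda_j|^2}.$$
The family of all $\gamma_C$ is invariant under left translations.

*Upper bound.* Let $\gamma=\gamma_C$ have norm one. Since $\hat\gamma\perp\Theta H^2$, we can write $\hat\gamma=\Theta\hat g$ on $i\mathbb R$ with $g$ supported in $(-\infty,0]$. Differentiating this identity of rational functions and applying Parseval's formula gives
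$$\int m|\gamma|^2dm=\frac1{2\pi}\int\Delta(\xi)|\hat\gamma(i\xi)|^2d\xi+\int m|g|^2dm\le M_*\|\gamma\|_2^2.$$
Put $F(M)=\int_M^\infty(m-M)|\gamma|^2dm$. Applied to the translates of $\gamma$, the last inequality gives $F\le-M_*F'$. Hence $F(M)\le M_*e^{-M/M_*}$. For $M\ge M_*$,
$$M_*\int_M^\infty|\gamma|^2\le F(M-M_*)\le M_*e^{1-M/M_*}.$$
For $M<M_*$, the upper bound in (15) exceeds one.

*Lower bound.* Letting $p=q\to i\xi$ in the reproducing kernel shows that evaluation at $i\xi$ has norm $\sqrt{\Delta(\xi)}$ on $\mathcal K_\Theta$. Hence some unit vector $\gamma$ satisfies $\|\gamma\|_1\ge\sqrt{M_*}$. Translation invariance gives $\|\gamma\|_{L^2(kM,\infty)}\le E(M)^k$. If $E(M)<1$, the Cauchy–Schwarz inequality on each interval $(kM,(k+1)M)$ yields
$$\sqrt{M_*}\le\frac{\sqrt M}{1-E(M)}.$$
If $E(M)=1$, there is nothing to prove. □

### A.6 The Proof of Theorem 4

The next lemma is an Airy limit of the usual kind (compare [16]). We prove the version that we need.

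**Lemma 6.** *Consider a sequence of operators from Definition 4 with $\delta:=\lambda_1/\sigma\to0$, and sizes with $D/\sigma\to s\in\mathbb R$. After the unitary dilation by $\sigma$, the operator $H_D$ converges to $\mathsf A_s$ in Hilbert–Schmidt norm.*

*Proof.* By scaling, assume $\sigma=1$. Fix $L>|s|+2$, and suppose that $\delta^{-2}\ge L$. Then $2\sum\lambda_j\ge\delta^{-2}\ge L$, so (18) defines $f(x)$ for $x>-L$.

On $z=\tau e^{i\pi/3}$, with $u=\lambda_j^2\tau^2$, we have
$$|1-\lambda_j^2z^2|\ge1,\qquad\operatorname{Re}\frac1{1-\lambda_j^2z^2}=\frac{1+u/2}{1+u+u^2}\ge\frac1{2(1+u)}.$$
Since $2\sum\lambda_j^3=1$, integrating (11) gives
$$|\psi(z)-z^3/3|\le\frac{\delta^2\tau^5}5,\qquad\operatorname{Re}\psi(z)\le-\int_0^\tau\frac{t^2\,dt}{2(1+t^2/L)}\le C_L-\frac{L\tau}2.$$
The last bound also holds for $\operatorname{Re}(z^3/3)=-\tau^3/3$. We now use $|e^\alpha-e^\beta|\le|\alpha-\beta|\max\{|e^\alpha|,|e^\beta|\}$ on $\Sigma_0$. For $x>-L$, this gives
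$$|f(x)-\operatorname{Ai}(x)|\le C_L'\delta^2\int_0^\infty\tau^5e^{-(x+L)\tau/2}d\tau=\frac{C_L''\,\delta^2}{(x+L)^6}.$$
A kernel $g(x+y)$ has squared Hilbert–Schmidt norm $\int_0^\infty u|g(u)|^2du$. Hence $\|H_D-\mathsf A_D\|_{\rm HS}=O(\delta^2)$. Finally, $\mathsf A_D\to\mathsf A_s$ in the same norm. □

*Proof of Theorem 4.* (a) This is Corollary 1, since $\sigma\asymp N^{4/3}$ and $\lambda_1\asymp N$.

(b) We have $\sigma\sim2^{-1/3}N^{4/3}$ and $\delta\to0$, so Lemmas 3 and 6 give the limit. The kernel $\operatorname{Ai}(x+y)$ defines a unitary operator on $L^2(\mathbb R)$, because the Fourier transform of $\operatorname{Ai}$ is $e^{i\xi^3/3}$. Up to translation, $\mathsf A_s$ is its compression to $(s/2,\infty)$. This gives monotonicity and the limit at $-\infty$. The limit at $+\infty$ follows from the decay of $\operatorname{Ai}$.

The equation $\operatorname{Ai}''=x\operatorname{Ai}$ gives
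$$\mathcal A(0)^2\le\int_0^\infty x\operatorname{Ai}(x)^2dx=-\tfrac13\operatorname{Ai}(0)\operatorname{Ai}'(0)=\frac1{6\sqrt3\pi}<0.176^2.$$
Together with $\int_0^\infty\operatorname{Ai}=\frac13$, it also shows that the moments $\int_0^\infty x^k\operatorname{Ai}(x)\,dx$ for $k=1,2,3,4$ are $-\operatorname{Ai}'(0)$, $\operatorname{Ai}(0)$, $\frac23$ and $-6\operatorname{Ai}'(0)$. Here $\operatorname{Ai}(0)=0.355028\ldots$ and $-\operatorname{Ai}'(0)=0.258819\ldots$.

Test $\mathsf A_0$ on $\sqrt2e^{-x}$, and bound $e^{-x}$ below by its cubic Taylor polynomial at $3/2$. Since $\operatorname{Ai}>0$ on $[0,\infty)$,
$$\mathcal A(0)\ge2\int_0^\infty x\operatorname{Ai}(x)e^{-x}dx\ge2e^{-3/2}\int_0^\infty x\operatorname{Ai}(x)\Big(\frac{67}{16}-\frac{29x}8+\frac{5x^2}4-\frac{x^3}6\Big)dx>0.165.$$

(c) Write $\psi(x/N)+Nx=Ng_N(x)$. Then $g_N$ is the $N$-point midpoint rule for
$$g(x)=\int_0^1\log\frac{1+xu}{1-xu}\,du=\log\frac{1+x}{1-x}+\frac{\log(1-x^2)}x.$$
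Thus $g_N-g$ and its first two derivatives are $O(N^{-2})$ on compact subsets of $(0,1)$. We have $g'(x)=-x^{-2}\log(1-x^2)$ and $g''>0$, so $\eta$ is the unique solution of $g'(\eta)=\rho$. Equation (12) reads $g_N'(Nr)=\rho$, and hence $Nr\to\eta$. It follows that
$$I=N\max_x\big(\rho x-g_N(x)\big)=N\Big(2\rho\eta-\log\frac{1+\eta}{1-\eta}\Big)+O(1/N),$$
$$V\sim N\eta^2g''(\eta)=2N\eta\Big(\frac1{1-\eta^2}-\rho\Big).$$
Also $(1/\lambda_1-r)^2\psi''(r)\sim N(1-\eta)^2g''(\eta)\to\infty$. Theorem 2(d) now gives (16).

(d) Write $M=M_N$. The measure $\alpha=\gamma_c1_{(0,M)}\,dm$ has total variation at most $\sqrt M$. Hence $E_N^{T,p}(M)\le E_N(M)$ for large $N$, and the upper limit is at most $\mathcal A(s)$.

For the lower limit, fix a real $\varphi_0\in C_c^\infty(0,\infty)$ with $\|\varphi_0\|_2=1$, and put $\varphi(m)=\sigma^{-1/2}\varphi_0((m-M)/\sigma)$. By Lemmas 3 and 6, there are unit readouts $c$ such that
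$$\int\gamma_c\varphi\,dm=\|R_M^*\varphi(M+\cdot)\|\to\|\mathsf A_s\varphi_0\|.$$

We next show that $U\varphi$ is concentrated near $t=0$. The operator $\mathcal L=-\partial_m\,m\,\partial_m$ satisfies $\mathcal LJ_0(2\sqrt{mt})=tJ_0(2\sqrt{mt})$. Since $M/\sigma^2=O(N^{-2/3})$, integration by parts gives, for every $k$,
$$|U\varphi(t)|\le t^{-k}\|\mathcal L^k\varphi\|_1\le C_k\sigma^{1/2}(N^{2/3}t)^{-k}.$$
With $T_N=N^{-1/3}$, the integral $\int_{T_N}^\infty|U\varphi|$ therefore decays faster than any power of $N$.

Let $\alpha$ be admissible, and put $e_\alpha(t)=e^{t/2}(K_c(t)-K_\alpha(t))$. Then $|e_\alpha|\le N+N^p$. Fubini's theorem and $U^2\varphi=\varphi$ give
$$\int_0^\infty e_\alpha\,U\varphi\,dt=\int\gamma_c\varphi\,dm-\int\varphi\,d\alpha. \tag{26}$$
The last term is zero, because $\varphi$ vanishes on $[0,M]$. The part of the left side over $t>T_N$ tends to zero uniformly in $\alpha$. Since $\|U\varphi\|_2=1$, for large $N$ we get
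$$\|K_c-K_\alpha\|_{L^2(0,T)}\ge e^{-T_N/2}\|e_\alpha\|_{L^2(0,T_N)}\ge\|\mathsf A_s\varphi_0\|-o(1).$$
Taking the supremum over $\varphi_0$ shows that the lower limit is at least $\mathcal A(s)$.

Finally, the filter (4) multiplies $\hat\alpha(q)$ by $2/(2+q)$. It thus replaces $\alpha$ by its convolution with $2e^{-2m}1_{m>0}$, which does not increase the total variation. If $\varphi_0$ is supported in $[x_0,\infty)$ with $x_0>0$, the last term of (26) becomes $O(N^pe^{-2x_0\sigma})$. This tends to zero, so the same lower bound holds. □
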